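# The Mismatch Index: Order-Optimal Convergence Rates for Single-Input Systems with Drifting Unmatched Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a model with unmatched parameters can change before a given convergence rate is lost. We treat local exponential tracking for analytic single-input systems with a constant input vector, whose frozen models are either linearly controllable at a common equilibrium or feedback linearizable on a region. One integer $r$, computed from Lie brackets, governs the trade-off between a large rate $\lambda$ and the parameter speed $\nu$. If $r=0$ or $\nu\lambda^{r-1}$ is small, an explicit contraction metric gives rate $\lambda$ with polynomial overshoot. If $r\ge1$ and $\nu\lambda^{r-1}$ is large, every causal controller has overshoot at least exponential in $\lambda$, even if it measures the parameters. At an equilibrium with $r\ge2$ no overshoot suffices, and the best rate has exact order $\nu^{-1/(r-1)}$ as $\nu\to0$. An adaptive controller that measures the state and its derivative attains this order. For these systems the gradient condition of Gessow and Lopez is therefore optimal up to constants at high rates. Among the linearizable ones, only pure-feedback systems tolerate every speed with subexponential overshoot.

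## I. Introduction

A planner that relies on a feedback controller needs to know how quickly the tracking error will decay while the model is changing. For matched uncertainties one Lyapunov function serves every model, and the speed of change is irrelevant. For unmatched uncertainties the Lyapunov function generally moves with the model, and its motion consumes part of the convergence rate. A natural remedy is to design a faster controller, but a faster controller may be more sensitive to the model. We will show, for two classes of single-input systems, when this remedy works and what the best possible rate is when it does not.

Backstepping handles parametric strict- and pure-feedback systems [1], [2]. Contraction metrics [3], [4] extend adaptive design beyond triangular structure [5]. Our starting point is the adaptive robust control contraction metric of Gessow and Lopez [6]. They bound the logarithmic derivative of the metric in each of the $p$ parameters by a constant $\mu$ and certify the rate $\lambda-p\mu|\dot{\hat\theta}|$. They observe a trade-off between convergence and adaptation, and leave $(\lambda,\mu)$ to a line search. This does not tell us how $\mu$ must grow with $\lambda$, or whether the restriction on $\dot{\hat\theta}$ belongs to the method or to the plant. The classical theory of slow variation and gain scheduling [7], [8] also gives sufficient conditions, along with examples in which particular designs fail [9]. Structural necessary conditions are known for quadratic stabilization under arbitrarily large independent uncertainties [10] and for observability under every input [11]. A ceiling on the rate is known for persistently excited linear systems [12]. The sharp limits of adaptive feedback in [13]–[15] concern discrete-time plants and arise from ignorance of the model. We know of no earlier matching bounds that relate rate to parameter speed for each plant in the classes studied here.

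The main contribution is such a pair of bounds. For the systems in Assumptions 1 and 2 we define the *mismatch index* $r\in\{0,\dots,n-2\}$. If $r\ge1$, the overshoot needed for local tracking at a large rate $\lambda$ changes from polynomial to at least exponential at
$$\nu\lambda^{r-1}\asymp1 .$$
A metric of the type in [6] attains the polynomial side. The other side holds for every causal controller, including dynamic and discontinuous ones with unlimited input and exact knowledge of the current parameter. At an equilibrium with $r\ge2$ it becomes an impossibility result, so arbitrarily slow drift caps the rate although each frozen linearization allows arbitrary pole placement. The main technical step converts a formal, possibly divergent, power series into an exact strategy for moving the parameter. The Appendix extends the equilibrium result to generic multi-input plants with equal controllability indices of at least four.

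*Notation:* The Euclidean norm is $|\cdot|$, and parameters are measured in the $\ell_1$ norm $|\cdot|_1$. The derivative in $x$ along a vector field $v$ is $\partial_v$. The last standard basis vector is $\mathbf e$. Positive constants $c,C$ depend only on the plant and the sets $X,\Theta$ below, and may change between occurrences. We write $a\asymp a'$ if $ca'\le a\le Ca'$.

## II. Problem Formulation and Preliminaries

Consider the system
$$\dot x=f_\theta(x)+bu,\qquad f_\theta(x)\triangleq f(x)+\Delta(x)^\top\theta, \tag{1}$$
with state $x\in\mathbb R^n$, $n\ge2$, scalar input $u$, constant input vector $b$, and parameter $\theta\in\Theta\subset\mathbb R^p$. Desired trajectories lie in a set $X\subset\mathbb R^n$. Let $A_\theta$ be the Jacobian of $f_\theta$, and define
$$g_1=b,\qquad g_{k+1}=A_\theta g_k-\partial_{f_\theta}g_k,\qquad G_k=\operatorname{span}\{g_1,\dots,g_k\}.$$

**Assumption 1.** The maps $f$ and $\Delta$ are real analytic. The set $\Theta$ is compact and convex with nonempty interior. Moreover, $G_n=\mathbb R^n$ on $X\times\Theta$.

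**Assumption 2.** One of the following holds.

- **(R)** *Regulation.* $X=\{0\}$, $f(0)=0$ and $\Delta(0)=0$.
- **(T)** *Tracking.* $X$ is compact and convex with nonempty interior, and every $G_k$ is involutive on $X$ for every $\theta\in\Theta$.

These assumptions stand throughout Section III. In case (R) we have $g_k=A_\theta^{k-1}b$, so only the linearization has to be controllable. A constant $b$ costs no generality there, since a nonvanishing input field can be straightened locally. Case (T) says that each frozen model is locally feedback linearizable [16]. No relation between the linearizing coordinates of different models is assumed.

The goal is to decide which transient bounds can be guaranteed while $\theta$ moves. A *reference of speed $\nu$* is a triple $(\theta,x_d,u_d)$ on some interval $[0,T]$ that solves (1), where $x_d(t)\in X$, $u_d$ is integrable, and $\theta(t)\in\Theta$ is Lipschitz with $|\dot\theta|_1\le\nu$. The tracking error is $\xi\triangleq x-x_d$.

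**Definition 1.** A *causal controller* assigns an integrable input $u$ to each initial state and reference, in such a way that $u$ on $[0,t]$ depends only on $x(0)$ and the reference on $[0,t]$. A pair $(\lambda,K)$ is *achievable at speed $\nu$* if there are a causal controller and $\varepsilon_0>0$ such that
$$|\xi(t)|\le Ke^{-\lambda t}|\xi(0)| \tag{2}$$
along every reference of speed $\nu$, whenever $|\xi(0)|\le\varepsilon_0$.

Every deterministic feedback law with well-defined closed-loop solutions induces a causal controller. The controller and $\varepsilon_0$ may depend on $\lambda$, $K$ and $\nu$.

**Remark 1.** Definition 1 takes the estimate to be exact, $\hat\theta=\theta$, so its lower bounds apply to every estimator of a drifting parameter. They also constrain the metrics of [6], whose defining conditions do not involve the true parameter. They are not lower bounds for a plant whose true parameter is known to be constant.

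**Definition 2.** The *mismatch index* is the least integer $r\ge0$ such that
$$\nabla_{\theta_l}g_k\in G_{k+r}\quad\text{on }X\times\Theta,\qquad k=1,\dots,n,\quad l=1,\dots,p .$$

The index counts how many levels of the flag $G_1\subset\dots\subset G_n$ a change of parameter can cross. Since $g_1$ is constant, $r\le n-2$.

It is convenient to work with row vector fields $\eta(x,\theta)$. Put
$$L\eta\triangleq\partial_{f_\theta}\eta+\eta A_\theta .$$
Define $y_0$ by $y_0g_k=0$ for $k<n$ and $y_0g_n=1$, and let $y_i=L^iy_0$. These fields are analytic near $X\times\Theta$.

**Proposition 1.** *The rows $y_0,\dots,y_{n-1}$ form a basis, and $y_0,\dots,y_i$ span the annihilator of $G_{n-1-i}$, where $G_0=\{0\}$. Write $\deg\eta\le i$ if $\eta\in\operatorname{span}\{y_0,\dots,y_i\}$. Then:*

1. *$\eta b=0$ if and only if $\deg\eta\le n-2$.*
2. *For a scalar function $a$, $\deg\big(L(ay_i)-ay_{i+1}\big)\le i$.*
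3. *Let $D$ be $\nabla_{\theta_l}$ or $\partial_b$, and let $s\ge0$. At any point, $Dg_k\in G_{k+s}$ for all $k$ if and only if $\deg Dy_i\le i+s$ for all $i$.*

*Proof.* We have $(L\eta)g_k=\partial_{f_\theta}(\eta g_k)+\eta g_{k+1}$. By induction, $y_ig_k=0$ for $i+k<n$ and $y_ig_k=1$ for $i+k=n$. This gives the basis property and item 1. Item 2 is the product rule. For $i+k<n$ we have $(Dy_i)g_k=-y_iDg_k$. Both conditions in item 3 say that this quantity vanishes whenever $i+k+s<n$. ∎

## III. Main Result

### A. Overview

We first construct a metric with $\mu=O(\lambda^r)$. We then describe a certificate that limits every causal controller, and show that such a certificate exists at the matching speed. The main theorem and its consequences follow. Lastly, we treat unmeasured parameters and discuss computation.

### B. Metrics of Optimal Sensitivity

**Definition 3** (cf. [6])**.** A continuously differentiable matrix $M_\theta(x)\succ0$ is an *adaptive robust control contraction metric* (arccm) with rate $\lambda$ and sensitivity $\mu\ge0$ if $W_\theta=M_\theta^{-1}$ and a continuously differentiable row $Y_\theta(x)$ satisfy, on $X\times\Theta$,
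$$-\partial_{f_\theta}W_\theta+A_\theta W_\theta+W_\theta A_\theta^\top+bY_\theta+Y_\theta^\top b^\top\preceq-2\lambda W_\theta, \tag{C1}$$
$$\partial_bW_\theta=0, \tag{C2}$$
$$-\mu W_\theta\preceq\nabla_{\theta_l}W_\theta\preceq\mu W_\theta,\qquad l=1,\dots,p. \tag{C3}$$
Its condition number is $\chi=\bar m/\underline m$, where $\underline m$ and $\bar m$ are the extreme eigenvalues of $M_\theta(x)$ over $X\times\Theta$.

Condition (C1) in [6] has an additional term in $\Delta^\top\Delta$, which we do not need. The next proposition is a local version of the main theorem of [6]. We include its proof for completeness.

**Proposition 2.** *Let $M_\theta$ be an arccm with $\mu\nu\le\lambda/2$, and let $(\hat\theta,x_d,u_d)$ be a reference of speed $\nu$. Let the plant have parameter $\theta(t)\in\Theta$, put $\tilde\theta=\hat\theta-\theta$, and apply*
$$u=u_d+Y_{\hat\theta}(x_d)M_{\hat\theta}(x_d)\,\xi. \tag{3}$$
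*If $|\xi(0)|$ and $\sup|\tilde\theta|_1$ are small enough, then*
$$|\xi(t)|\le\sqrt\chi\,\Big(e^{-\lambda t/2}|\xi(0)|+\frac C\lambda\sup_{[0,t]}|\tilde\theta|_1\Big). \tag{4}$$
*In particular, $(\lambda/2,\sqrt\chi)$ is achievable at speed $\nu$.*

*Proof.* For $|\xi|\le1$, Taylor's theorem gives
$$\dot\xi=A_{\hat\theta}(x_d)\xi+b(u-u_d)-\Delta(x)^\top\tilde\theta+R,\qquad|R|\le C_0|\xi|^2. \tag{5}$$
Let $v=(\xi^\top M_{\hat\theta}(x_d)\xi)^{1/2}$. Multiplying (C1)–(C3) by $M_{\hat\theta}$ on both sides, we obtain
$$\dot v\le-\Big(\lambda-\frac\mu2|\dot{\hat\theta}|_1\Big)v+\sqrt{\bar m}\,\big(C_0|\xi|^2+|\Delta(x)^\top\tilde\theta|\big). \tag{6}$$
While $|\xi|\le\min\{1,\lambda/(4C_0\sqrt\chi)\}$, this implies $\dot v\le-\lambda v/2+C\sqrt{\bar m}\,|\tilde\theta|_1$. Integration gives (4). For small data, (4) keeps $\xi$ in the required ball. ∎

**Proposition 3.** *For every sufficiently large $\lambda$ there is an arccm with rate $\lambda$, sensitivity $\mu\le C\lambda^r$ and condition number $\chi\le C\lambda^{2n-2}$. If $r=0$, it is independent of $\theta$ and $\mu=0$.*

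*Proof.* Apply Gram–Schmidt to $y_0,\dots,y_{n-1}$, and let $Q$ be the orthogonal matrix with the resulting rows. In case (R), use its value at $x=0$ for all $x$. By Proposition 1,
$$LQ=(H+E)Q,\qquad\nabla_{\theta_l}Q=\Gamma_lQ .$$
Here $E$ is lower triangular and $(\Gamma_l)_{ij}=0$ for $j>i+r$. The matrix $H$ is zero except on its superdiagonal, whose entries lie in a fixed interval $[\underline a,\bar a]\subset(0,\infty)$. All these matrices are bounded.

Since $Q$ is orthogonal, $\Gamma_l$ is skew-symmetric. If $r=0$ it is also lower triangular, hence zero. In case (T), involutivity gives $\partial_bg_k\in G_k$, and the same argument shows $\partial_bQ=0$. In case (R) this identity is trivial.

There are constants $P\succ0$ and $\kappa>0$ such that, for all such $H$,
$$HP+PH^\top+3P-\kappa\,\mathbf e\mathbf e^\top\prec0. \tag{7}$$
This is a standard high-gain lemma (cf. [11]), proved by induction on the dimension. Dimension one is clear. Given $(P,\kappa)$, border $P$ by the column $-\kappa\mathbf e/(2\underline a)$ and a corner entry large enough to keep it positive definite. The leading block of the new $HP+PH^\top+3P$ is then negative definite, uniformly in $H$. A Schur complement gives (7) for a large new $\kappa$.

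Let $S=\operatorname{diag}(1,\lambda^{-1},\dots,\lambda^{1-n})$, and set
$$\Psi=SQ,\qquad W_\theta=\Psi^{-1}P\Psi^{-\top},\qquad Y_\theta=-\frac{\kappa\lambda^{2n-1}}{2|b|^2}\,b^\top. \tag{8}$$
Then $\Psi b=\lambda^{1-n}|b|\mathbf e$ and $L\Psi=(\lambda H+\bar E)\Psi$, where $\bar E=SES^{-1}$ is bounded uniformly in $\lambda\ge1$. Multiplying the left side of (C1) by $\Psi$ and $\Psi^\top$ gives
$$\lambda(HP+PH^\top-\kappa\,\mathbf e\mathbf e^\top)+\bar EP+P\bar E^\top\preceq(C-3\lambda)P .$$
Thus (C1) holds for large $\lambda$, and (C2) follows from $\partial_bQ=0$. The matrix $\bar\Gamma_l=S\Gamma_lS^{-1}$ has norm at most $C\lambda^r$, and
$$\Psi(\nabla_{\theta_l}W_\theta)\Psi^\top=-\bar\Gamma_lP-P\bar\Gamma_l^\top .$$
This proves (C3). The bound on $\chi$ follows from (8). ∎

### C. An Obstruction to All Causal Controllers

Let $Z$ be the relative interior of $X\times\Theta$, with points $z=(x_d,\theta)$. Fix a coordinate $\theta_l$ and write $D=\nabla_{\theta_l}$. We use references with $u_d=0$ in which only this coordinate moves, with $\dot\theta_l=w$. If $\eta b=0$, then (5) with $\tilde\theta=0$ gives
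$$\frac d{dt}(\eta\xi)=(L\eta+wD\eta)\xi+\eta R. \tag{9}$$
The input does not appear in (9), but the parameter velocity does.

**Definition 4.** Let $Z_0\subset Z$ be a closed ball. A *guard family* with constant $a\ge1$ is a finite set of pairs $(\eta,w)$, each consisting of a smooth row field with $\eta b=0$ and a smooth scalar *velocity*, such that every pair satisfies
$$|(L\eta+wD\eta)\xi|\le a\,h(z,\xi),\qquad z\in Z_0,\ \xi\in\mathbb R^n .$$
Here $h(z,\xi)$ is the maximum of $|\eta'(z)\xi|$ over all rows $\eta'$ in the family.

Under its own velocity, a guard $\eta\xi$ can shrink quickly only if another guard is much larger. The parameter can then switch to the velocity of that guard. The next proof uses hysteresis switching [17] in this way, against the controller.

**Proposition 4.** *Let $(\lambda,K)$ be achievable at speed $\nu$. Let $Z_0$ have center $z_0$ and radius $\rho$. Consider guard families on $Z_0$ with constant $a$, rows bounded by $\bar\eta$, and velocities bounded by $\bar w\le\nu$.*

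1. *Suppose $T(\bar w+\max_{Z_0}|f_\theta|)\le\rho$. Then any such family satisfies*
$$h(z_0,\xi_0)\le\bar\eta Ke^{(3a-\lambda)T}\quad\text{for every unit vector }\xi_0 .$$
2. *In case (R), suppose $\bar w\le\rho$ and there are two such families, one with nonnegative and one with nonpositive velocities. Suppose their maxima satisfy $e^{-a}h^-\le h^+\le e^ah^-$ and $h^+(z_0,\cdot)\not\equiv0$. Then $\lambda\le4a$.*

*Proof.* For item 1, assume $h_0\triangleq h(z_0,\xi_0)>0$. Start at $z_0$ with $\xi(0)=\varepsilon\xi_0$, where $\varepsilon>0$ is small. We build the reference in stages. At the start of a stage, choose a pair with $|\eta\xi|=h$ and set $\dot\theta_l=w(z)$. End the stage when $h$ first equals $2|\eta\xi|$.

To define this time, continue the current choice up to $T$ and take the controller's response. By causality, changing the reference after the stage ends does not alter the trajectory before it. The condition on $T$ keeps $z$ in $Z_0$, so all these references are admissible and (2) applies.

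Let $v=|\eta\xi|$ for the current pair. During a stage $h\le2v$, and (2) gives $|\eta R|\le C_0\bar\eta K^2\varepsilon^2$. By (9), $\dot v\ge-3av$ as long as $v\ge C_0\bar\eta K^2\varepsilon^2$. At a switch, $v$ doubles. After $j$ switches we therefore have
$$v(t)\ge2^je^{-3at}\varepsilon h_0. \tag{10}$$
For small $\varepsilon$, the right side exceeds $C_0\bar\eta K^2\varepsilon^2$ throughout $[0,T]$. By continuity, (10) holds for as long as the construction runs. Since $v\le\bar\eta K\varepsilon$, the number of switches is bounded and the construction reaches $T$. Comparing (10) with $v(T)\le\bar\eta Ke^{-\lambda T}\varepsilon$ proves item 1.

For item 2, fix any $T$ and a unit vector $\xi_0$ with $h_0=h^+(z_0,\xi_0)>0$. Use the first family until $\theta_l$ reaches the top of $Z_0$, then the second until it reaches the bottom, and so on. There are at most $t$ reversals in $[0,t]$, and each multiplies $v$ by at least $e^{-a}$. Hence (10) holds with $4a$ in place of $3a$, for $\varepsilon$ small depending on $T$. It follows that $h_0\le\bar\eta Ke^{(4a-\lambda)T}$ for every $T$, so $\lambda\le4a$. ∎

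We now construct guards. Suppose $r\ge1$. By Proposition 1 we can choose $l$ so that, for some $i$, the coefficient of $y_{i+r}$ in $Dy_i$ is not identically zero on $Z$. Let $k$ be the largest such $i$, and put $d=k+r\le n-1$. Write
$$Dy_k=\gamma\,y_d+\sum_{i<d}\alpha_i^{(0)}y_i, \tag{11}$$
and shrink $Z$ to an open ball on which $\gamma\ne0$. The maximality of $k$ gives
$$\deg\eta\le j\ \text{ and }\ j>k\quad\Longrightarrow\quad\deg D\eta\le j+r-1. \tag{12}$$

For $r\ge2$, the natural guard for a velocity $w$ is $y_k-w\gamma y_{d-1}$, since its $y_d$ terms cancel to first order in (9). The leftover term $w^2\gamma Dy_{d-1}$ is small. However, it may point in a direction that no guard sees, and a controller with unrestricted overshoot could exploit it. The next proof removes this possibility exactly.

**Proposition 5.** *Let $r\ge2$. There are a closed ball $Z_0\subset Z$, integers $J,q\ge0$, a constant $C_1\ge1$, and nonzero seminorms $\|\xi\|_z\le C_1|\xi|$ with the following property. For every small $\delta>0$ and each sign $\sigma$, there is a guard family on $Z_0$ with constant $C_1/\delta$ whose velocities satisfy $0\le\sigma w\le(J+1)\delta^{r-1}$ and whose maximum satisfies*
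$$C_1^{-1}\delta^q\|\xi\|_z\le h^\sigma(z,\xi)\le C_1\|\xi\|_z. \tag{13}$$

*Proof.* **Step 1: a formal solution.** Treat $w$ as an indeterminate, and denote the coefficient of $w^s$ by a superscript $(s)$. We seek a row-valued series $\pi$ whose coefficients have degree at most $n-1-d$, and scalar series $\tau,\alpha_0,\dots,\alpha_{d-1}$. With $\pi_i\triangleq L^i\pi$, they should satisfy
$$D\pi_k+\tau\pi_d+w\tau D\pi_{d-1}=\sum_{i<d}\alpha_i\pi_i. \tag{14}$$
By (11), order zero holds with $\pi^{(0)}=y_0$ and $\tau^{(0)}=-\gamma$. At order $s\ge1$ the equation reads
$$\mathcal T\pi^{(s)}+\tau^{(s)}y_d-\sum_{i<d}\alpha_i^{(s)}y_i=R_s,\qquad\mathcal T\triangleq DL^k-\gamma L^d-\sum_{i<d}\alpha_i^{(0)}L^i,$$
where $R_s$ is determined by the lower orders. For $1\le i\le n-1-d$ and a scalar function $a_i$, Proposition 1 and (12) give
$$\mathcal T(a_iy_i)=-\gamma a_i\,y_{i+d}+(\text{terms of degree less than }i+d).$$
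Take $\pi^{(s)}=\sum_{i=1}^{n-1-d}a_iy_i$. Matching the coefficients of $y_{n-1},\dots,y_{d+1}$ in this order determines $a_{n-1-d},\dots,a_1$. The remaining coefficients determine $\tau^{(s)}$ and the $\alpha_i^{(s)}$. We divide only by $\gamma$, so all coefficients are analytic on $Z$. No convergence is claimed.

Put
$$\zeta=\pi_k+w\tau\pi_{d-1}. \tag{15}$$
By (14) and the product rule,
$$(L+wD)\zeta=\pi_{k+1}+w\sum_{i<d}\beta_i\pi_i, \tag{16}$$
where $\beta_i=\alpha_i$ for $i<d-1$ and $\beta_{d-1}=\alpha_{d-1}+\partial_{f_\theta}\tau+wD\tau$. Note that $k+1\le d-1$, because $r\ge2$.

**Step 2: an exact truncation.** Let $\mathcal F$ be the field of fractions of the analytic functions on $Z$, and let $\mathcal V=\mathcal F^{1\times n}$. Let $\mathcal U\subset\mathcal V$ be the span of all the coefficients $\pi_i^{(s)}$ with $i<d$ and $s\ge0$. These have degree at most $n-2$, so every row in $\mathcal U$ annihilates $b$. Since $\mathcal U$ is finite-dimensional, the coefficients with $s\le J$ already span it for some $J$. Set
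$$q=J(r-1)+d-1,\qquad N=q+1>J .$$
Let $\bar\pi_i,\bar\tau,\bar\beta_i$ be the truncations of $\pi_i,\tau,\beta_i$ to orders below $N$. Then $L\bar\pi_i=\bar\pi_{i+1}$.

The series $\zeta$ needs more care. By the product rule, $L$ and $D$ induce $\mathcal F$-linear maps $\mathcal U\to\mathcal V/\mathcal U$. Thus $L+wD$ induces a matrix over the polynomial ring $\mathcal F[w]$, and by (16) $\zeta$ is a formal null vector of this matrix. By the Smith normal form, every formal null vector is a combination of finitely many polynomial null vectors, with coefficients in $\mathcal F[[w]]$. Truncating these scalar coefficients produces a polynomial $\bar\zeta\in\mathcal U[w]$ with
$$\bar\zeta\equiv\zeta\pmod{w^N},\qquad(L+wD)\bar\zeta\in\mathcal U[w].$$
Consequently (15) and (16) become the exact identities
$$\bar\zeta=\bar\pi_k+w\bar\tau\bar\pi_{d-1}+w^N\omega_1, \tag{17}$$
$$(L+wD)\bar\zeta=\bar\pi_{k+1}+w\sum_{i<d}\bar\beta_i\bar\pi_i+w^N\omega_2, \tag{18}$$
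in which both remainders $\omega_1,\omega_2$ belong to $\mathcal U[w]$.

Define
$$\|\xi\|_z=\max_{i<d,\ s\le J}|\pi_i^{(s)}(z)\xi| .$$
This seminorm is nonzero because $\pi_0^{(0)}=y_0$. Express each coefficient of $\bar\pi_0,\dots,\bar\pi_{d-1},\bar\zeta,\omega_1,\omega_2$ as an $\mathcal F$-combination of the rows in this maximum. Only finitely many denominators occur, so we can choose a closed ball $Z_0\subset Z$ on which none vanishes. On $Z_0$, each of these coefficients applied to $\xi$ is bounded by $C\|\xi\|_z$.

**Step 3: the guards.** Let $w_j=\sigma j\delta^{r-1}$ for $j=1,\dots,J+1$. The family consists of the pairs
$$\big(\delta^i\bar\pi_i(w_j),\,0\big)\quad(0\le i\le d-2),\qquad\big(\delta^k\bar\zeta(w_j),\,w_j\big).$$
The upper bound in (13) is immediate. For the other claims, put
$$h'=\max_{i<d,\ j}\ \delta^i|\bar\pi_i(w_j)\xi| .$$
We have
$$\bar\pi_i(w_j)\xi=\sum_{s=0}^J(\sigma j)^s\,\delta^{s(r-1)}\pi_i^{(s)}\xi+O\big(\delta^{(J+1)(r-1)}\|\xi\|_z\big).$$
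Inverting the fixed Vandermonde matrix $[(\sigma j)^s]$ gives $\|\xi\|_z\le C\delta^{-q}h'+C\delta^{r-1}\|\xi\|_z$. Hence, for small $\delta$,
$$\delta^q\|\xi\|_z\le Ch'. \tag{19}$$
Since $|w_j|^N\le C\delta^{q+1}$, the remainders in (17) and (18), evaluated at $w_j$ and applied to $\xi$, are at most $C\delta h'$.

Multiply (17) by $\delta^k$. We have $\delta^kw_j=\sigma j\delta^{d-1}$ and $k\le d-2$. Also, $\bar\tau(w_j)=-\gamma+O(\delta)$ is bounded away from zero. Therefore
$$\delta^{d-1}|\bar\pi_{d-1}(w_j)\xi|\le Ch^\sigma+C\delta h' .$$
The other terms in $h'$ are guards, so $h'\le Ch^\sigma$ for small $\delta$. With (19), this proves (13).

Finally, for $i\le d-2$,
$$|L(\delta^i\bar\pi_i(w_j))\xi|=\delta^i|\bar\pi_{i+1}(w_j)\xi|\le h'/\delta .$$
By (18),
$$|(L+w_jD)(\delta^k\bar\zeta(w_j))\xi|\le h'/\delta+C\sum_{i<d}\delta^{d-1-i}h'+C\delta h'\le Ch'/\delta .$$
So the family has constant $C_1/\delta$ for a suitable $C_1$. ∎

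### D. The Trade-off Between Rate and Speed

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r$ be the mismatch index. There are $c,C>0$ and $\lambda_0\ge1$ such that the following hold for all $\lambda\ge\lambda_0$ and $\nu>0$.*

*(a) If $r=0$ or $\nu\lambda^{r-1}\le c$, then $(\lambda,C\lambda^{n-1})$ is achievable at speed $\nu$, by the arccm controller (3).*

*(b) If $r\ge1$ and $\nu\lambda^{r-1}\ge C$, then every pair $(\lambda,K)$ achievable at speed $\nu$ has $K\ge e^{c\lambda}$.*

*(c) In case (R), if $r\ge2$ and $\nu\lambda^{r-1}\ge C$, then $(\lambda,K)$ is not achievable at speed $\nu$ for any finite $K$.*

*Proof.* For (a), take the metric of Proposition 3 with rate $2\lambda$. The hypothesis gives $\mu\nu\le\lambda$, so Proposition 2 applies.

For (b) with $r=1$, take any closed ball $Z_0\subset Z$. Use the pairs $(y_i,0)$ for $i<k$ and the pair $(y_k,-1/\gamma)$. By (11), $Ly_k-\gamma^{-1}Dy_k$ has degree at most $k$. These pairs therefore form a guard family whose constant $a$ does not depend on $\lambda$. If $\nu\ge\max_{Z_0}1/|\gamma|$, Proposition 4 gives $K\ge ce^{(\lambda-3a)T}$ for a fixed $T>0$. This proves the claim for large $\lambda$.

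Now let $r\ge2$. Apply Proposition 5 with $\delta=5C_1/\lambda$, so that $a=\lambda/5$. The velocities are at most $(J+1)(5C_1/\lambda)^{r-1}$. This is at most $\nu$ when $\nu\lambda^{r-1}\ge C$, and it tends to zero as $\lambda$ grows. The rows are bounded independently of $\lambda$. Item 1 of Proposition 4 and (13) give, for a fixed $T>0$,
$$K\ge c\lambda^{-q}e^{2\lambda T/5},$$
which proves (b).

For (c), (13) shows that $h^+$ and $h^-$ differ by a factor of at most $C_1^2\delta^{-q}$. This is less than $e^{\lambda/5}$ for large $\lambda$. If $(\lambda,K)$ were achievable, item 2 of Proposition 4 would give $\lambda\le4\lambda/5$, a contradiction. ∎

Condition (C3) might seem crude, since it charges every change of the model at its worst-case cost. For $r\ge1$, Theorem 1 shows that no other method improves the admissible speed by more than a constant factor at high rates without exponential overshoot. It also determines the order of the best $\mu$.

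**Corollary 1.** *Let $r\ge1$. Every arccm with a sufficiently large rate $\lambda$ has $\mu\ge c\lambda^r$ or $\chi\ge e^{c\lambda}$. In case (R) with $r\ge2$, the first alternative always holds.*

*Proof.* By Proposition 2, $(\lambda/2,\sqrt\chi)$ is achievable at every speed with $\mu\nu\le\lambda/2$. If $\mu\le(\lambda/2)^r/C$, this includes the speed $\nu=C(\lambda/2)^{1-r}$. Apply Theorem 1(b) and (c). ∎

The next corollary is a converse to backstepping. The equivalence of its first two items is in the spirit of the geometric conditions of [1]. The new part is that the third item forces them.

**Corollary 2.** *In case (T), the following are equivalent.*

1. *$r=0$.*
2. *Near each interior point of $X$ there are coordinates $s$, independent of $\theta$, in which (1) has the pure-feedback form*
$$\dot s_i=\varphi_i(s_1,\dots,s_{i+1},\theta)\ \ (i<n),\qquad\dot s_n=\varphi_n(s,\theta)+\beta(s)u,$$
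*with $\beta\neq0$ and $\partial\varphi_i/\partial s_{i+1}\ne0$.*
3. *For every $\nu$ there are pairs $(\lambda,K)$, achievable at speed $\nu$, with $\lambda\to\infty$ and $\log K=o(\lambda)$.*

*Proof.* Items 1 and 3 are equivalent by Theorem 1(a) and (b). If $r=0$, the matrix $Q$ in Proposition 3 is independent of $\theta$, and so is the involutive flag $(G_k)$. The Frobenius theorem for flags [16] gives local coordinates in which $G_k$ is spanned by the last $k$ coordinate fields. In these coordinates, the identities $G_{k+1}=G_k+[f_\theta,G_k]$ give item 2. Conversely, in the form of item 2 each $G_k$ is spanned by the last $k$ coordinate fields. Hence $\nabla_{\theta_l}g_k\in G_k$ in the interior of $X$, and on all of $X$ by continuity. ∎

### E. Unmeasured Parameters

In case (R), let $\Lambda(\nu)$ be the supremum of the rates achievable at speed $\nu$ with some finite $K$. Let $\Lambda_{\rm ad}(\nu)$ be the same supremum over *adaptive* controllers. These measure $x$ and $\dot x-f(x)-bu=\Delta(x)^\top\theta$, but not $\theta$. No excitation is assumed.

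The estimator below follows the consistent model chasing idea of [18], [19]. It uses a theorem of Sellke [20]: in any $p$-dimensional normed space there is a deterministic online rule that, given a starting point and convex bodies $S_1,S_2,\dots$, selects $\hat\theta_j\in S_j$. Its total movement after each step is at most $p$ times that of any sequence that starts at the same point and visits the same bodies in order.

**Theorem 2.** *Let Assumption 1 and case (R) hold. If $r\ge2$, then for all sufficiently small $\nu>0$,*
$$c\,\nu^{-1/(r-1)}\le\Lambda_{\rm ad}(\nu)\le\Lambda(\nu)\le C\,\nu^{-1/(r-1)} .$$
*Both rates are infinite for all sufficiently small $\nu$ if $r=1$, and for all $\nu$ if $r=0$.*

*Proof.* Adaptive controllers are causal, and Theorem 1(c) gives the upper bound. By Proposition 3, the remaining claims follow if an arccm with $p\mu\nu\le\lambda/2$ yields an adaptive controller of rate $\lambda/2$.

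Apply (3) with $x_d=0$, $u_d=0$ and a piecewise constant estimate started anywhere in $\Theta$. If $x(0)=0$ the state stays at zero, so assume $x(0)\neq0$. By uniqueness of solutions the state then never vanishes. Put $\epsilon=\lambda/(8\sqrt\chi)$. Whenever the measured residual $|\Delta(x)^\top\tilde\theta|$ is at least $\epsilon|x|$, update $\hat\theta$ by giving Sellke's rule the convex body
$$S=\big\{\vartheta\in\Theta:\ |\Delta(x)^\top\vartheta-\Delta(x)^\top\theta|\le\epsilon|x|/2\big\}.$$
This body contains the current true parameter. The total $\ell_1$ movement of $\hat\theta$ up to time $t$ is therefore at most $p(d_\Theta+\nu t)$, where $d_\Theta$ is the $\ell_1$ diameter of $\Theta$. Since $\Delta(0)=0$, each update with $|x|\le1$ moves $\hat\theta$ by at least $c\epsilon$. So updates cannot accumulate while $|x|\le1$.

Between updates, (6) gives $\dot v\le-3\lambda v/4$ while $|x|\le\min\{1,\lambda/(8C_0\sqrt\chi)\}$. By (C3) and the convexity of $\Theta$, an update of length $s$ multiplies $v$ by at most $e^{\mu s/2}$. Therefore
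$$|x(t)|\le\sqrt\chi\,e^{p\mu d_\Theta/2}\,e^{-\lambda t/2}|x(0)| .$$
For small $|x(0)|$, this bound keeps $x$ in the required ball. ∎

Measuring the parameters thus improves the best rate by at most a constant factor when $r\ge2$ and $\nu$ is small. Theorem 2 concerns the rate only. The overshoot of this adaptive controller is not claimed to be optimal.

### F. Offline / Online Computation

With $\mathcal G=[g_1\ \cdots\ g_n]$, the index is the largest lower bandwidth of the matrices $\mathcal G^{-1}\nabla_{\theta_l}\mathcal G$ over $X\times\Theta$. It can be found by differentiation and linear algebra before any metric is sought. The metric (8) needs one constant matrix $P$ and is otherwise in closed form. Online, (3) requires one evaluation of the metric at $(x_d,\hat\theta)$. When $r\ge2$, a line search over $\lambda$ should be centered at the scale $\nu^{-1/(r-1)}$.

## IV. Illustrative Examples

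*A chain of integrators.* For $n\ge3$, consider
$$\dot x_1=x_2+\theta x_n,\qquad\dot x_i=x_{i+1}\ \ (1<i<n),\qquad\dot x_n=u .$$
Every frozen model is controllable. Here $y_0x=x_1-\theta x_{n-1}$ and $y_ix=x_{i+1}$ for $i\ge1$. Thus $Dy_0=-y_{n-2}$ and $r=n-2$. For $n\ge4$, Theorem 2 gives $\Lambda(\nu)\asymp\nu^{-1/(n-3)}$ as $\nu\to0$.

For $n=4$ the guards can be read off directly. The variable $s=x_1-\theta x_3$ obeys $\dot s=x_2-\dot\theta x_3$. The derivative of $s$ under $\dot\theta=0$ is $x_2$, and so is the derivative of $s+\nu x_2$ under $\dot\theta=\nu$. Since $|x_2|\le(2/\nu)\max\{|s|,|s+\nu x_2|\}$, these two form a guard family with constant $2/\nu$.

This example also shows that Theorem 1(c) needs causality. Along a given path $\theta(t)$, a nonzero adjoint solution with $\eta_4\equiv0$ must satisfy $\dot\eta_1=0$, $\ddot\eta_3=\eta_1$ and $\eta_3=-\theta\eta_1$, with $\eta_1\ne0$. This forces $\ddot\theta=-1$, which a path of speed $\nu$ cannot sustain for longer than $2\nu$. The controllability Gramian on $[0,3\nu]$ is therefore positive definite, and uniformly so because the set of paths is compact. A controller that sees $3\nu$ time units ahead can steer the state to zero and attain any rate.

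*A flexible structure.* Consider a rigid body and $N\ge1$ flexible modes driven by one actuator:
$$\ddot q_i=-k_iq_i+u,\qquad i=0,\dots,N .$$
The values $k_0=0,k_1,\dots,k_{N-1}$ are fixed and distinct, and $k_N=\theta$ drifts in an interval that avoids them. Let $\Omega=\operatorname{diag}(k_i)$. In the coordinates $(q,\dot q)$,
$$g_{2j+1}=\big(0,(-\Omega)^j\mathbf 1\big),\qquad g_{2j+2}=\big((-\Omega)^j\mathbf 1,0\big).$$
The fields $g_1$ and $g_2$ are constant, and $Dg_3=(0,-\mathbf e)$. Lagrange interpolation writes $\mathbf e$ as a polynomial in $\Omega$ of exact degree $N$ applied to $\mathbf 1$. Hence $Dg_3\in G_{2N+1}\setminus G_{2N}$. As $n=2N+2$, no later field crosses more levels, so $r=2N-2$. With one flexible mode, drift places no limit on the rate. With two, the best rate is of order $1/\nu$. With three, it is of order $\nu^{-1/3}$.

*The example of [6].* For that system, $G_1$ is spanned by the $x_3$ direction and $G_2$ by the $x_1$ and $x_3$ directions. The $x_2$ component of $g_3$ is $-2\theta_2x_1$. On any box that avoids $x_1=0$, case (T) holds with $r=0$, and a parameter-independent metric exists at every rate. Assumption 1 fails on the plane $x_1=0$, so our results do not cover trajectories that cross it.

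## V. Conclusion

For analytic single-input systems that are linearly controllable at a common equilibrium, or feedback linearizable on a region, one integer determines how a high local convergence rate trades against parameter speed. Parameter-dependent contraction metrics attain this trade-off up to constants. No causal controller improves on it without exponential overshoot, and at an equilibrium with $r\ge2$ none improves on it at all. Open problems include the exponent for arbitrary multi-input plants and the effect of points where linear controllability fails.

## VI. Appendix

We extend the equilibrium result to several inputs. Replace $b$ by a constant matrix $B\in\mathbb R^{n\times m}$ with $n=m\ell$. Keep case (R), analyticity and the hypotheses on $\Theta$. Assume that $[B\ \ A_\theta B\ \cdots\ A_\theta^{\ell-1}B]$ is invertible on $\Theta$. Let $g_k=A_\theta^{k-1}B$, let $G_k$ be the span of the columns of $g_1,\dots,g_k$, and define $r$ column by column as in Definition 2.

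Let $y_0$ be the $m\times n$ matrix with $y_0g_k=0$ for $k<\ell$ and $y_0g_\ell=I$, and put $y_i=y_0A_\theta^i$. Every $m\times n$ matrix has a unique expansion $\sum_{i<\ell}a_iy_i$ with $m\times m$ coefficients. The proof of Proposition 1 applies with $\ell$ in place of $n$. We can thus define $k$, $d$ and $\gamma$ as in (11), with $\gamma$ now an $m\times m$ matrix.

**Definition 5.** The plant is *nondegenerate* if $l$ can be chosen so that $\det\gamma\not\equiv0$.

**Theorem 3.** *If the plant is nondegenerate and $r\ge2$, then $\Lambda_{\rm ad}(\nu)\asymp\Lambda(\nu)\asymp\nu^{-1/(r-1)}$ as $\nu\to0$. For $\ell\ge4$, an open dense set of the linearizations allowed above is nondegenerate with $r=\ell-2$.*

*Proof.* Let $\mathcal Y$ stack $y_0,\dots,y_{\ell-1}$. Take $S$, $P$ and $\kappa$ as in Proposition 3, in dimension $\ell$ and with unit superdiagonal $H$. Set
$$\Psi=(S\otimes I)\mathcal Y,\qquad W_\theta=\Psi^{-1}(P\otimes I)\Psi^{-\top},\qquad Y_\theta=-\tfrac12\kappa\lambda^{2\ell-1}B^\top .$$
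Then $\Psi B=\lambda^{1-\ell}\mathbf e\otimes I$, $(L\Psi)\Psi^{-1}=\lambda H\otimes I+O(1)$, and $(\nabla_{\theta_l}\Psi)\Psi^{-1}=O(\lambda^r)$. The calculation in Proposition 3 gives an arccm with $\mu\le C\lambda^r$. The adaptive controller of Theorem 2 does not use $m=1$, so the lower bound on $\Lambda_{\rm ad}$ follows.

For the upper bound, shrink $Z$ so that $\gamma$ is invertible. In Step 1 of Proposition 5, replace $n$ by $\ell$ and let $\tau$, $\alpha_i$ and $a_i$ be $m\times m$ matrices acting on the left. The leading term of $\mathcal T(a_iy_i)$ is still $-\gamma a_iy_{i+d}$, so the recursion is solvable. In Step 2, let $\mathcal U$ be spanned by the rows of the coefficients, and truncate each row of $\zeta$ separately. In Step 3, use every row of the displayed matrices as a guard. The only inversion besides the Vandermonde matrix is that of $\bar\tau(w_j)=-\gamma+O(\delta)$, whose inverse is bounded. Proposition 4 uses only $\eta B=0$. The proof of Theorem 1(c) therefore applies.

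For the last claim, $r\le\ell-2$ because $g_1$ is constant. Differentiating $y_0B=0$ and $y_0A_\theta B=0$ shows that $\deg Dy_0\le\ell-2$, and that the coefficient of $y_{\ell-2}$ is $-y_0(DA_\theta)B$. Also $\deg Dy_1\le\ell-2$, since $y_1B=0$. If
$$\det\big(y_0(DA_\theta)B\big)\ne0$$
at a fixed interior point of $\Theta$, then $r=\ell-2$, $k=0$, and the plant is nondegenerate. This determinant is a rational function of the independent data $(A_\theta,DA_\theta,B)$ at that point. It equals one when $(DA_\theta)B=A_\theta^{\ell-1}B$, so it is nonzero on an open dense set. ∎

Nondegeneracy cannot simply be dropped. Take two chains of four integrators with separate inputs, and add $\theta$ times the last state of one chain to the first equation of the other. The index is $2$. However, the plant is a cascade with bounded coupling, so constant gains give any rate at any speed.
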